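# A Sharp Deception Threshold for Coevolutionary UMDA on Symmetric Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coevolutionary algorithm learns only from the outcomes of matches, so it can be misled when worse strategies defeat better ones. Benford and Lehre modelled this with deceptive OneMax games, in which each strategy at distance at least $\alpha n$ from the Nash equilibrium may have $m$ misleading opponents. They proved that a tournament version of the univariate marginal distribution algorithm (UMDA) needs $O(n\log^2 n)$ evaluations when $m\le(1-\alpha+\delta)^{-n}$.

We determine how much deception this algorithm withstands. It succeeds in $O(n\log n)$ evaluations up to the exponentially larger value $m=e^{(h(\alpha)-o(1))n}$, where $h$ is the binary entropy, and no population size improves this exponent. For large populations we also find the second-order term of the threshold, which is governed by a universal constant $z^*\approx2.78$. Finally, we raise the known lower bound for single-individual algorithms to $e^{\Omega(n)}$, and show that two individuals suffice for polynomial runtime.

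**Keywords:** runtime analysis, coevolution, estimation of distribution, sharp thresholds

## 1 INTRODUCTION

When a game has too many strategies to enumerate, coevolution offers a way to search for an equilibrium: candidates play one another, and the winners shape the next generation. The method relies on match outcomes being informative. A basic question is therefore how many misleading outcomes an algorithm can tolerate.

Runtime analysis of competitive coevolution began with Lehre's work on Bilinear [8]. Benford and Lehre [1] then introduced the class $\mathcal G_n(\alpha,m)$ of deceptive OneMax games. Their Theorem 2.1 concerns UMDA with $\mu$ binary tournaments per generation. For $m\le(1-\alpha+\delta)^{-n}$ and suitable $\mu=\Omega(\sqrt n\log n/\delta)$, it gives runtime $O(\mu\sqrt n\log n)$ with high probability. Their Theorem 3.3 shows that algorithms retaining one individual need time $e^{n^c}$, proved with $c=1/8$. Other work on coevolution treats different games, such as impartial combinatorial games [2, 3] and Diagonal [9]. To our knowledge, the bounds of [1] remain the best for $\mathcal G_n(\alpha,m)$.

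More is known in ordinary optimisation. The standard UMDA and the compact genetic algorithm solve OneMax in time $O(n\log n)$ [13, 15]. Heuristic infinite-population models predict $\frac\pi2\sqrt{\pi n}$ generations under binary tournaments [11, 14]. The compact genetic algorithm can also cross narrow fitness valleys [4, 16], although it meets a reversed drift on Cliff [12]. These results concern specific fitness functions, whereas the misleading matches in $\mathcal G_n(\alpha,m)$ are placed by an adversary.

Our main contribution is to locate the point at which UMDA fails on this class. It lies at

$$\ln m=nh(\alpha)+(z^*+o(1))\sqrt{\alpha(1-\alpha)n}\,\ln\frac{1-\alpha}{\alpha}.$$

Above this point, one game defeats every population size. Below it, populations of size $\omega(n)$ succeed. A population of size $\Theta(\sqrt n\log n)$ already attains the leading term, in $O(n\log n)$ evaluations. For $\alpha=1/4$, the tolerated deception rises from about $1.33^n$ to about $1.75^n$.

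Section 2 proves the upper bound and Section 3 the matching lower bound. Section 4 treats algorithms with one or two individuals. Supporting proofs are in Appendix A.

### 1.1 Notation

The *weight* $|x|$ of $x\in\{0,1\}^n$ is its number of ones, and $d_H$ is Hamming distance. We write $\mathrm{Bit}(p)$ for the product distribution on $\{0,1\}^n$ with mean $p$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E[X;A]$ for $\mathbb E[X\mathbb 1_A]$. Let $h(u)=-u\ln u-(1-u)\ln(1-u)$.

Throughout, $\alpha\in(0,1/2)$ is fixed and $n$ is sufficiently large in terms of all fixed constants. Asymptotic estimates are uniform in the game, the population size and the frequency vector.

### 1.2 Deceptive OneMax games

A *game* is a function $g:\{0,1\}^n\times\{0,1\}^n\to\{-1,0,1\}$ with $g(x,y)=-g(y,x)$, where $g(x,y)=1$ means that $x$ wins. The following is equivalent to [1, Definition 1.5].

**Definition 1.1.** *Given $x^*$, a pair $\{x,y\}$ with $d_H(x,x^*)<d_H(y,x^*)$ is* misleading *if $g(x,y)\ne1$. The game belongs to $\mathcal G_n(\alpha,m)$ if, for some $x^*$:*

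- **A1** *no misleading pair contains a string at distance less than $\alpha n$ from $x^*$;*
- **A2** *every string lies in at most $m$ misleading pairs.*

The string $x^*$ is the unique Nash equilibrium. As in [1], the *runtime* $T$ is the number of evaluations per generation multiplied by the index of the first population containing $x^*$. In proofs we relabel bit values so that $x^*=0^n$. Smaller weight is thus better.

### 1.3 The threshold and standard estimates

Put

$$\sigma=\sqrt{\alpha(1-\alpha)n},\qquad m_n(z)=\exp\Big(nh(\alpha)+z\sigma\ln\frac{1-\alpha}{\alpha}\Big).$$

For fixed $z$, concavity and Taylor's theorem give

$$\ln m_n(z)-O(1)\le nh(\alpha+z\sigma/n)\le\ln m_n(z).\tag{1}$$

For independent standard normal variables $Z,Z'$ and an interval $I$, define

$$J(I)=\mathbb E\big[|Z-Z'|;\ Z,Z'\in I\big],\qquad\psi(z)=J([-z/2,z/2]),$$

with $\psi(z)=0$ for $z\le0$. On $[0,\infty)$, the function $\psi$ increases continuously and strictly from $0$ towards $2/\sqrt\pi$. Define $z^*$ by $\psi(z^*)=1/\sqrt\pi$. Integration by parts gives

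$$\psi(2u)=\tfrac2{\sqrt\pi}\big(\operatorname{erf}(u)-\sqrt2e^{-u^2/2}\operatorname{erf}(u/\sqrt2)\big),$$

so $z^*\approx2.78$. Informally, a budget of $m_n(z)$ can reverse every match in a band of weights of width $z\sigma$. At $z=z^*$, these matches can carry half of the selection pressure.

We use three standard facts.

- **Hoeffding's bounds [6].** A sum of $r$ independent indicators, or a count of successes in $r$ draws without replacement, exceeds its mean by at least $s\geq0$ with probability at most $e^{-2s^2/r}$. The same holds for the lower tail. For $x\sim\mathrm{Bit}(p)$, we have $\mathbb Ee^{\langle\theta,x-p\rangle}\le e^{\|\theta\|^2/8}$.
- **The Berry–Esseen theorem [5].** If a sum of independent indicators has variance $V>0$, its standardised distribution function is uniformly within $O(V^{-1/2})$ of the normal one.
- **Entropy bounds.** We have $\binom nk\ge e^{nh(k/n)}/(n+1)$, and $\sum_{j\le k}\binom nj\le e^{nh(k/n)}$ for $k\le n/2$.

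## 2 AN UPPER BOUND FOR THE RUNTIME OF UMDA BELOW THE THRESHOLD

We analyse Algorithm 2 of [1] without modification.

> **Algorithm 1: UMDA with binary tournament selection.** Set $p_0=(\frac12,\dots,\frac12)$. For $t=0,1,\dots$:
> 1. Independently for each $j\le\mu$, sample two independent strings from $\mathrm{Bit}(p_t)$. Let $P_{t+1}(j)$ be the winner of their match, settling a draw by a fair coin.
> 2. Set $p_{t+1}=\frac1\mu\sum_jP_{t+1}(j)$.

**Theorem 2.1.** *Fix $z<z^*$, $\varepsilon>0$ and $K\ge1$. There is $L=L(\alpha,z,\varepsilon)$ such that the following holds for large $n$. Suppose that*

$$\mu\ge3600K\sqrt n\ln n,\qquad m\le m_n(z)\exp(-Ln^{3/2}/\mu).$$

*Then, on every $g\in\mathcal G_n(\alpha,m)$, Algorithm 1 satisfies*

$$\mathbb P\big[T>(\tfrac12\pi^{3/2}+\varepsilon)\mu\sqrt n\big]\le n^{-K}.$$

*If also $\mu\le e^{\sqrt n}$, then $\mathbb P[T<(\frac12\pi^{3/2}-\varepsilon)\mu\sqrt n]\le n^{-K}$.*

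The smallest permitted $\mu$ gives runtime $O(n\log n)$ with $\ln m=nh(\alpha)-O(n/\log n)$. Since

$$h(\alpha)=\ln\frac1{1-\alpha}+\alpha\ln\frac{1-\alpha}\alpha,$$

this improves both the runtime and the deception exponent of [1, Theorem 2.1], for every $\alpha$. When $\mu=\omega(n)$, the theorem covers $m=m_n(z)$ for every fixed $z<z^*$.

The proof in [1] shows that a match is misleading with exponentially small probability. Near our threshold, a constant fraction of the matches in a generation can be misleading. We instead show that they are confined to a thin band, which the algorithm crosses before they can do lasting harm.

For a frequency vector $p$, let $x,y\sim\mathrm{Bit}(p)$ be independent, let $w$ be the winner, and put

$$S=|x|-|y|,\qquad v_i=p_i(1-p_i),\qquad b=\mathbb Ew-p,$$

$$D=\sum_ip_i,\qquad V=\sum_iv_i,\qquad\Delta=\sum_ib_i,\qquad\Phi=\sum_i(p_i-D/n)^2.$$

A subscript $t$ denotes evaluation at $p_t$. Note that

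$$V=D(1-D/n)-\Phi,\qquad\mathbb P(x=0^n)\le e^{-D}.\tag{2}$$

The first lemma holds for every game and is proved in Appendix A.1.

**Lemma 2.2.**

- **B1** *We have $b=\frac12\mathbb E[(x-y)g(x,y)]$ and $b_i=\mathbb E[g(x,y);x_i=1,y_i=0]$. Hence $|b_i|\le v_i$ and $|\Delta|\le\sqrt{n/8}$.*
- **B2** *For $\theta\in\mathbb R^n$, $\mathbb Ee^{\langle\theta,w-\mathbb Ew\rangle}\le e^{\|\theta\|^2}$. For $|\lambda|\le\frac12$, $\mathbb Ee^{\lambda(|w|-\mathbb E|w|)}\le e^{8\lambda^2V}$.*
- **B3** *$\frac12\mathbb E|S|\ge V/\sqrt{1+6V}$.*
- **B4** *If $V>0$, then uniformly over intervals $I$,*
$$\mathbb E\big[|S|;|x|,|y|\in I\big]=\sqrt V\,J\big((I-D)/\sqrt V\big)+O(V^{1/4}).$$
*In particular, $\frac12\mathbb E|S|=\sqrt{V/\pi}+O(V^{1/4})$.*
- **B5** *An interval $I$ of length $z$ and centre $u$ satisfies $\psi(z)-\frac2\pi|u|\le J(I)\le\psi(z)$.*

Now let $g\in\mathcal G_n(\alpha,m)$, fix $\zeta<z^*$, and put $I=[\alpha n,\alpha n+\zeta\sigma]$. This band is empty if $\zeta<0$. Let $\omega$ be the probability that $\{x,y\}$ is misleading and $|x|,|y|$ are not both in $I$.

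Call $p$ *confined* if $\omega\le\eta:=e^{-n^{1/4}}$, and *near* if $|D-\alpha n|\le n^{2/3}$. Finally, put

$$\beta=\exp\big(-2\max\{\operatorname{dist}(D,I)-1,0\}^2/n\big),$$

with $\beta=0$ if $I$ is empty. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2.3.** *If $D\le\alpha n/2$, then $\omega\le e^{-\Omega(n)}$. If $\alpha n/2\le D\le n/2+\sqrt n$, then*

$$\omega\le e^{-\Omega(n)}+O(1)\Big(\frac m{m_n(\zeta)}e^{4\Phi/\alpha}\Big)^{1/2}.$$

**Lemma 2.4.** *There is $c_1=c_1(\alpha,\zeta)>0$ such that every confined $p$ has the following properties.*

- **C1** *If $p$ is not near, then $\big|\Delta+\frac12\mathbb E|S|\big|\le2n\eta$. If $p$ is near and $\Phi\le n/\sqrt{\ln n}$, then $\Delta\le-c_1\sqrt n$.*
- **C2** *$b_i\le2\beta v_i+2\eta$ for every $i$.*
- **C3** *If $V\ge an/2$ for a constant $a>0$, then $b=-\kappa v+\xi$, where $0\le\kappa=O(n^{-1/2})$ and $\|\xi\|\le2\beta^{3/4}+O(n^{-3/8})$. The implied constants depend only on $a$.*

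**Proof of Theorem 2.1.** We may assume $z>0$ and $\varepsilon\le1/10$. Take $\zeta=(z+z^*)/2$ if $\mu\ge n$, and $\zeta=-1$ otherwise. Write $c^*=\pi^{3/2}/2<2.8$ and $t^*=\lfloor3\sqrt n\rfloor$. Define

$$M_t=p_t-p_0-\sum_{s<t}b(p_s),\qquad\nu=\sqrt{36K\sqrt n\ln n/\mu}\le\tfrac1{10}.$$

Let $\tau$ be the first $t\le t^*$ at which one of

$$\max_i|M_{t,i}|\le\nu,\qquad\Big|\sum_iM_{t,i}\Big|\le\nu\sqrt n,\qquad\|M_t\|^2\le48n^{3/2}/\mu\tag{3}$$

fails, with $\tau=t^*+1$ if there is none. For $t<\tau$, the quantity $\tilde D_t=n/2+\sum_{s<t}\Delta_s$ is within $\sqrt n/10$ of $D_t$.

Let $a\in(0,\alpha/4)$ be a constant to be chosen. Put $t_a=\min\{t:D_t\le an\}$ and $F(u)=2\arcsin\sqrt u$. We prove the following claims in Appendix A.4.

**Claim 2.5.** $\mathbb P(\tau\le t^*)\le\frac12n^{-K}$.

**Claim 2.6.** *There are $\Lambda=\Lambda(a)$ and $Q=Q(\alpha,z)$ such that, with $L=4\Lambda/\alpha+(z+2)\ln\frac{1-\alpha}\alpha$, every $t<\tau$ satisfies:*

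1. *$D_t\le D_s+\sqrt n$ for all $s\le t$;*
2. *$\sum_{s<t}\beta_s^{3/4}\le Q$, and only $O(n^{1/6})$ of $p_0,\dots,p_{t-1}$ are near;*
3. *if $t<t_a$, then $\Phi_t\le\Lambda(n^{3/2}/\mu+n^{1/4})$;*
4. *$p_t$ is confined.*

**Claim 2.7.** *There is $\gamma=\gamma(\alpha,z)\in(0,1)$ such that $p_{t,i}\le1-\gamma$ for all $i$ and all $t<\tau$.*

**Claim 2.8.** *If $t<\tau$ and $t\le t_a$, then $F(D_t/n)=\frac\pi2-t/\sqrt{\pi n}+o(1)$.*

As $\gamma$ does not depend on $a$, we can choose $a$ with $\sqrt\pi F(a)<\varepsilon/2$ and $7\sqrt{a/\gamma}<\varepsilon/3$. This also fixes $L$. Put $t_1=\lceil(c^*+\varepsilon/2)\sqrt n\rceil$ and $t_2=\lfloor(c^*+\varepsilon)\sqrt n\rfloor\le t^*$.

Suppose $\tau>t_1$. Claim 2.8 gives

$$(c^*-\varepsilon)\sqrt n\le t_a\le c^*\sqrt n.\tag{4}$$

For $t_a\le t<\tau$, the vector $p_t$ is confined and not near by Claim 2.6, and $V_t\ge\gamma D_t$ by Claim 2.7. Thus C1 and B3 give

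$$\Delta_t\le-\frac{\gamma D_t}{\sqrt{1+6\gamma D_t}}+2n\eta.\tag{5}$$

While $D_t>n^{3/4}$, the right side is at most $-\frac13(\gamma\tilde D_t)^{1/2}$, so $\tilde D_t^{1/2}$ falls by at least $\sqrt\gamma/6$ per generation. This can continue for at most $7\sqrt{an/\gamma}$ generations after $t_a$. Hence $D_t\le n^{3/4}$ for some $t\le t_1$. Claim 2.6 then gives $D_t\le2n^{3/4}$ whenever $t_1\le t<\tau$.

By (5), for $t\ge t_1$,

$$\mathbb E[D_{t+1};\tau>t+1]\le\big(1-\tfrac\gamma4n^{-3/8}\big)\mathbb E[D_t;\tau>t]+2n\eta.$$

Iterating yields $\mathbb E[D_{t_2};\tau>t_2]\le e^{-\Omega(n^{1/8})}$. Now $D_{t_2}$ is the average weight in $P_{t_2}$, so $D_{t_2}<1$ implies $0^n\in P_{t_2}$. Markov's inequality and Claim 2.5 prove the upper bound.

For the lower bound, (2) shows that $0^n$ is sampled in a generation $t<\min\{t_a,t^*\}$ with probability at most $2\mu t^*e^{-an}=e^{-\Omega(n)}$. Together with (4) and Claim 2.5, this completes the proof. □

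## 3 A LOWER BOUND FOR THE RUNTIME OF UMDA ABOVE THE THRESHOLD

We now show that $z^*$ cannot be increased, however $\mu$ is chosen.

**Theorem 3.1.** *Fix $z>z^*$. There is $c>0$ such that, for large $n$, some $g\in\mathcal G_n(\alpha,m_n(z))$ has the following property. For every $\mu\ge1$, Algorithm 1 satisfies*

$$\mathbb P[T\le e^{ck}]\le e^{-ck},\qquad\text{where }k=\min\{n,\max\{\mu,\sqrt n\}\}.$$

In this section, let $I=[\alpha n,\alpha n+z\sigma]$, with midpoint $\rho$. The game is

$$g(x,y)=\begin{cases}\operatorname{sgn}(|x|-|y|)&\text{if }|x|,|y|\in I,\\ \operatorname{sgn}(|y|-|x|)&\text{otherwise.}\end{cases}$$

By (1), at most $m_n(z)$ strings have weight in $I$, so $g\in\mathcal G_n(\alpha,m_n(z))$. By B1,

$$\Delta=-\tfrac12\mathbb E|S|+\mathbb E\big[|S|;|x|,|y|\in I\big].\tag{6}$$

### 3.1 Dynamics of large populations

A reversed drift on the sum of frequencies also underlies the analysis of Cliff in [12]. Here a single generation can move $D$ by order $\sigma$, so we must also rule out a jump across the barrier. Put $\delta=(\psi(z)-1/\sqrt\pi)/60\in(0,1/100)$.

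**Lemma 3.2.** *If $|D-\rho|\le\delta\sigma$, then $\Delta\ge\delta V/\sigma$. If $D\ge\rho+\delta\sigma$, then $D+\Delta\ge\rho+\delta\sigma/4$.*

**Proof.** If $D>\rho+\sqrt n$, use $|\Delta|\le\sqrt{n/8}$. In the remaining cases $|D-\rho|\le\sqrt n$, so $V\le(1+o(1))\sigma^2$ by (2). Then (6), B4 and B5 give

$$\Delta\ge30\delta\sqrt V-\tfrac2\pi|D-\rho|-O(n^{1/4}),$$

which also holds when $V=0$. The second assertion follows because $1-2/\pi>1/4$. If $|D-\rho|\le\delta\sigma$ and $V\ge\sigma^2/100$, we obtain $\Delta\ge2\delta\sigma\ge\delta V/\sigma$.

Suppose finally that $|D-\rho|\le\delta\sigma$ and $V<\sigma^2/100$. The band contains $[D-\sigma,D+\sigma]$. By Chebyshev's inequality, the event $A$ that $|x|$ or $|y|$ lies outside it has probability at most $2V/\sigma^2$. By (6), B3 and Cauchy–Schwarz,

$$\Delta=\tfrac12\mathbb E|S|-\mathbb E[|S|;A]\ge\frac{4V}\sigma-\sqrt{2V\cdot\frac{2V}{\sigma^2}}=\frac{2V}\sigma.\qquad\square$$

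### 3.2 Dynamics of small populations

Small populations permanently lose a correct bit value. The proof, in Appendix A.5, compares the algorithm with the classical neutral Wright–Fisher genealogy [7].

**Lemma 3.3.** *If $\mu\le\sqrt n/4$, then on any game the probability that some population of Algorithm 1 contains $0^n$ is $e^{-\Omega(n)}$.*

### 3.3 Proof of Theorem 3.1

By Lemma 3.3 we may assume $\mu>\sqrt n/4$. Put $\lambda=\delta\sigma/(8n)$ and $Y_t=\exp(-\mu\lambda(D_t-\rho))$, so that $Y_0\le1$. By B2,

$$\mathbb E[Y_{t+1}\mid p_t]\le\exp\big(-\mu\lambda(D_t+\Delta_t-\rho-8\lambda V_t)\big).$$

We have both $8\lambda V_t\le\delta V_t/\sigma$ and $8\lambda V_t\le\delta\sigma/4$. Thus, as long as $D_t\ge\rho-\delta\sigma$, Lemma 3.2 bounds this expectation by $\max\{Y_t,1\}\le Y_t+1$.

Stop the process when first $D_t<\rho-\delta\sigma$. By Markov's inequality, this happens within $N$ generations with probability at most $(N+1)e^{-\mu\lambda\delta\sigma}$. Until then, each sample is $0^n$ with probability at most $e^{-\alpha n}$, by (2). Therefore

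$$\mathbb P[T\le N]\le(N+1)e^{-\delta^2\alpha(1-\alpha)\mu/8}+2Ne^{-\alpha n}.$$

Since $k\le\min\{4\mu,n\}$, taking $N=\lfloor e^{ck}\rfloor$ with $c$ small proves the theorem. □

## 4 RUNTIME BOUNDS FOR ALGORITHMS WITH ONE OR TWO INDIVIDUALS

### 4.1 One individual

The following model is Algorithm 3 of [1]. As there, a generation costs at least $\mu/2$ evaluations.

> **Algorithm 2: Single-individual coevolution.** Draw $x_0$ from a fixed distribution. For $t=0,1,\dots$:
> 1. Create $\mu$ independent mutants of $x_t$. For each, draw $r\le n/2$ from a fixed distribution and flip $r$ distinct uniformly chosen bits.
> 2. Choose $x_{t+1}$ from $x_t$ and its mutants by a fixed randomised rule that sees only their payoff matrix.

**Theorem 4.1.** *There are $c,d_0>0$, depending only on $\alpha$, such that the following holds for $d_0\le d\le n$. For every instance of Algorithm 2, some $g\in\mathcal G_n\big(\alpha,\sum_{r\le d}\binom nr\big)$ satisfies $\mathbb P[T\le e^{cd}]\le e^{-cd}$.*

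For any $m=e^{\Omega(n)}$ we may take $d=\Theta(n)$, which improves the $e^{n^c}$ bound of [1, Theorem 3.3] to $e^{\Omega(n)}$. The locally flat game, the form of the mutation estimates and the blindness of selection all come from [1, Section 3]. The gain comes from a wider band and an exponential potential.

**Proof.** Put $\varepsilon=(\frac12-\alpha)/2$, $\ell=\varepsilon d/8$, $\lambda=4\varepsilon$ and $q=e^{-\varepsilon^2d/4}$. By averaging over $x^*$ and Hoeffding's bound, we can choose $x^*$ with $\mathbb P(d_H(x_0,x^*)\le(\frac12-\varepsilon)n)\le q$. Relabel so that $x^*=0^n$.

Let $B$ be the set of strings with weight in $[\alpha n,\alpha n+4\ell]$. Declare a draw between members of $B$ at distance at most $d$, and otherwise put $g(x,y)=\operatorname{sgn}(|y|-|x|)$. This game lies in the stated class.

For each $r\le n/2$, an $r$-bit mutant $y$ of $x$ has the following properties (see Appendix A.6).

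- **D1** If $u\le\min\{|x|,(\frac12-\varepsilon)n\}$, then $\mathbb P(|y|\le u-\ell)\le q$.
- **D2** If $|x|\ge\alpha n$ and $r>d/2$, then $\mathbb P(|y|\le\alpha n+4\ell)\le q$.
- **D3** If $|x|\le(\frac12-\varepsilon)n$ and $i\ge1$, then $\mathbb P(|y|=|x|-i)\le e^{-\lambda i}\,\mathbb P(|y|=|x|+i)$.

Let $\phi(x)=\min\{1,e^{-\lambda(|x|-\alpha n-\ell)}\}$. We claim that from any $x$ with $\phi(x)<1$, one generation increases $\phi$ by at most $2\mu q$ in expectation.

If $|x|>\alpha n+3\ell$, apply D1 with $u=\alpha n+3\ell$. The expected next potential is at most $\mu q+e^{-\lambda\ell}\le2\mu q$.

Otherwise, let $N$ be the set of strings in $B$ within distance $d/2$ of $x$, and let $O$ be the set of strings with weight above $\alpha n+4\ell$. Let $G$ be the event that all mutants lie in $N\cup O$. By D1 and D2, $\mathbb P(G^c)\le\mu q$.

Members of $N$, including $x$, draw with each other and defeat every member of $O$. So, on $G$, replacing a mutant in $N$ by another member of $N$ leaves the payoff matrix unchanged. Summing over the selected index, we find $c_x\in[0,\mu]$ such that

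$$\mathbb P(G,\ x_{t+1}=y\mid x_t=x)=c_x\,\mathbb P(\text{a mutant of }x\text{ equals }y)\qquad(y\in N\setminus\{x\}).$$

For $r\le d/2$ and $1\le i\le\ell$, all mutations changing the weight by $\pm i$ land in $N$. By D3, their combined contribution to the expected change is nonpositive, since $e^{-\lambda i}(e^{\lambda i}-1)+(e^{-\lambda i}-1)=0$. Larger decreases in weight contribute at most $c_xq$ by D1. All other moves on $G$ do not increase $\phi$. Adding $\mathbb P(G^c)$ proves the claim.

Finally, $\mathbb E\phi(x_0)\le2q$. Stop when $\phi=1$ and apply Markov's inequality after $\lfloor2e^{cd}/\mu\rfloor$ generations. This gives $\mathbb P[T\le e^{cd}]\le(2+4e^{cd})q$, which suffices for $c=\varepsilon^2/10$ and large $d_0$. □

### 4.2 Two individuals

The restriction to one individual is essential.

> **Algorithm 3: Two-individual coevolution.** Independently draw one uniform string of even weight and one of odd weight. In each step, choose one of the two at random and flip two distinct uniformly chosen bits. The mutant replaces its parent if and only if it defeats the other individual.

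**Theorem 4.2.** *If $m\le e^{nh(\alpha)}/n^4$, then on every $g\in\mathcal G_n(\alpha,m)$, Algorithm 3 satisfies $\mathbb P[T>n^2\ln n]=O(1/\ln n)$.*

**Proof.** Relabelling to $x^*=0^n$ at most exchanges the two parities. Strings of equal weight therefore never play each other.

First run the algorithm on $g_0(x,y)=\operatorname{sgn}(|y|-|x|)$, and let $k<l$ be the two weights. The value $l$ never increases. With probability $1-O(n^{-1/2})$, it starts below $l_0=n/2+\frac12\sqrt{n\ln n}$. The possible moves are:

- $k\to k-2$, with probability $\frac12\binom k2/\binom n2$;
- $k\to k+2$ when $k+2<l$, with probability $\frac12\binom{n-k}2/\binom n2$;
- $(l-1,l)\to(l-2,l-1)$, with probability $\frac12\binom l2/\binom n2$.

The first two moves satisfy detailed balance with weights $\binom nk$. For a birth-and-death chain, the expected time to move one state up is the total weight at or below the current state, divided by the product of its weight and its upward probability [10, Section 2.5]. For $k\le l_0$, the expected time from $k$ to $k+2<l$ is thus $O(R_k)$, where $R_k=\sum_{j\le k}\binom nj/\binom nk$.

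We have $R_k=O(1)$ for $k\le n/3$ and $R_k\le k+1$ for $k\le n/2$. By Stirling's formula, $R_k\le2^n/\binom nk=O(n)$ for $n/2\le k\le l_0$.

It follows that $k=l-1$ is first reached in expected time $O(n^2)$. Each visit to such a state lowers $l\ge2$ with probability $\Omega(l^2/n^2)$, and the new weights are again consecutive. The expected remaining time until $k=0$ is at most

$$\sum_{n/3<l\le l_0}O(n)+\sum_{2\le l\le n/3}O(n^2/l^2)=O(n^2).$$

Markov's inequality gives the result for $g_0$.

The runs on $g$ and $g_0$ can be coupled to agree until a pair that is misleading for $g$ is played. The law of the run on $g_0$ is invariant under permuting the bit positions of one lineage alone. Hence, given a mutant and the weight $j$ of its opponent, that opponent is uniform among strings of weight $j$. The pair cannot be misleading if $j<\alpha n$. If $\alpha n\le j\le l_0$, it is misleading with probability at most $m/\binom nj\le(n+1)/n^4$. A union bound over $n^2\ln n$ steps completes the proof. □

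## 5 CONCLUDING REMARKS

Theorems 2.1 and 3.1 determine the deception exponent of UMDA for every polynomial population size $\mu\ge3600\sqrt n\ln n$, and the second-order term when $\mu=\omega(n)$. For $\mu=O(n)$, our bounds on $\ln m$ differ by $O(n^{3/2}/\mu)$, and the second-order term remains open. As in [1], we have not imposed margins on the frequencies, and Lemma 3.3 depends on this.

Benford and Lehre conjectured that populations bring no substantial benefit on these games without a diversity mechanism such as crossover or an archive. Algorithm 3 uses neither, yet it is exponentially faster in the worst case than every single-individual algorithm. The conjecture can therefore hold only if keeping separate lineages of opposite parity counts as such a mechanism. It remains open for a single population whose members compete for the same places.

## REFERENCES

[1] A. Benford and P. K. Lehre. 2024. Runtime analysis of coevolutionary algorithms on a class of symmetric zero-sum games. *GECCO '24*.

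[2] A. Benford and P. K. Lehre. 2024. A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177.

[3] A. Benford and P. K. Lehre. 2025. Why playing against diverse and challenging opponents speeds up coevolution: a theoretical analysis on combinatorial games. *NeurIPS 38*.

[4] B. Doerr. 2021. The runtime of the compact genetic algorithm on jump functions. *Algorithmica* 83.

[5] W. Feller. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[6] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

[7] J. F. C. Kingman. 1982. On the genealogy of large populations. *J. Appl. Probab.* 19A.

[8] P. K. Lehre. 2022. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. *GECCO '22*.

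[9] P. K. Lehre and S. Lin. 2024. Overcoming binary adversarial optimisation with competitive coevolution. arXiv:2407.17875.

[10] D. A. Levin and Y. Peres. 2017. *Markov Chains and Mixing Times*, 2nd ed. AMS.

[11] H. Mühlenbein and D. Schlierkamp-Voosen. 1993. Predictive models for the breeder genetic algorithm I. *Evolutionary Computation* 1.

[12] F. Neumann, D. Sudholt and C. Witt. 2022. The compact genetic algorithm struggles on Cliff functions. arXiv:2204.04904.

[13] D. Sudholt and C. Witt. 2019. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica* 81.

[14] D. Thierens and D. Goldberg. 1994. Convergence models of genetic algorithm selection schemes. *PPSN III*, LNCS 866.

[15] C. Witt. 2019. Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax. *Algorithmica* 81.

[16] C. Witt. 2023. How majority-vote crossover and estimation-of-distribution algorithms cope with fitness valleys. *Theoretical Computer Science* 940.

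## A DEFERRED PROOFS

### A.1 Proof of Lemma 2.2

**B1.** Given $x,y$, the mean of $w$ is $\frac12(x+y)+\frac12(x-y)g(x,y)$. This gives the first identity, and antisymmetry gives the second. Also $|\Delta|\le\frac12(\mathbb ES^2)^{1/2}=\sqrt{V/2}\le\sqrt{n/8}$.

**B2.** Put $X=\langle\theta,x-p\rangle$ and $Y=\langle\theta,w-p\rangle$, and let $Y'$ be an independent copy of $Y$. Since $w\in\{x,y\}$, its law is pointwise at most $2\,\mathrm{Bit}(p)$. By convexity,

$$\mathbb Ee^{Y-\mathbb EY}\le\mathbb E\cosh(Y-Y')\le\mathbb E\cosh2Y\le1+2\,\mathbb E[\cosh2X-1]\le(\mathbb E\cosh2X)^2.$$

Hoeffding's bound gives $\mathbb E\cosh2X\le e^{\|\theta\|^2/2}$. If $\theta=(\lambda,\dots,\lambda)$ and $|\lambda|\le\frac12$, applying $e^s\le1+s+s^2$ for $|s|\le1$ to each coordinate gives $\mathbb E\cosh2X\le e^{4\lambda^2V}$.

**B3.** Use $\mathbb ES^2=2V$, $\mathbb ES^4\le2V+12V^2$, and Hölder's inequality in the form $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$.

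**B4.** For independent identically distributed $X,X'$ and any interval $I'$,

$$\mathbb E\big[|X-X'|;X,X'\in I'\big]=2\int_{\mathbb R}\mathbb P(X\in I',X\le s)\,\mathbb P(X\in I',X>s)\,ds.$$

Apply this to $X=(|x|-D)/\sqrt V$ and to $X=Z$. The integrands differ by $O(V^{-1/2})$ by Berry–Esseen, and each is at most $s^{-2}$ by Chebyshev. The integrals therefore differ by $O(V^{-1/4})$. Multiply by $\sqrt V$.

**B5.** The variables $U=(Z-Z')/\sqrt2$ and $W=(Z+Z')/\sqrt2$ are independent standard normals. We have $Z,Z'\in I$ exactly when $|W-\sqrt2u|\le z/\sqrt2-|U|$. Given $U$, the probability of this event is largest at $u=0$, and its derivative in $u$ has absolute value at most $1/\sqrt\pi$. Multiply by $\sqrt2|U|$, whose mean is $2/\sqrt\pi$, and take expectations. □

### A.2 Proof of Lemma 2.3

By A1, both members of a misleading pair have weight at least $\alpha n$. Hoeffding's bound gives the first assertion.

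For the second, put $r=\alpha n+\zeta\sigma$. A misleading pair whose weights are not both in $I$ has a member of weight above $r$. At the cost of a factor $2$, we may assume this member is $y$. The event $|y|>n-r$ has probability $e^{-\Omega(n)}$.

Fix $x$, and let $A$ be the set of its misleading opponents with weight in $[r,n-r]$. Write $\bar p=D/n$, $P=\mathrm{Bit}(p)$ and $\bar P=\mathrm{Bit}(\bar p,\dots,\bar p)$. Maximising over $\bar p$ shows that $\bar P(y)\le e^{-nh(|y|/n)}$. By A2, $\bar P(A)\le me^{-nh(r/n)}$. Since $\bar p(1-\bar p)\ge\alpha/4$, Cauchy–Schwarz gives

$$P(A)^2\le\bar P(A)\sum_y\frac{P(y)^2}{\bar P(y)}=\bar P(A)\prod_i\Big(1+\frac{(p_i-\bar p)^2}{\bar p(1-\bar p)}\Big)\le me^{-nh(r/n)}e^{4\Phi/\alpha}.$$

Now apply (1). □

### A.3 Proof of Lemma 2.4

Hoeffding's bound gives $\mathbb P(|x|\in I)\le\beta$, even after conditioning on one bit of $x$. If $p$ is not near, then $\beta\le\eta$.

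**C1.** Unless the pair is misleading, $Sg(x,y)=-|S|$. Thus B1 gives

$$0\le\Delta+\tfrac12\mathbb E|S|\le\mathbb E\big[|S|;|x|,|y|\in I\big]+n\eta.$$

If $p$ is not near, the right side is at most $2n\eta$. If $p$ is near and $\Phi\le n/\sqrt{\ln n}$, then $V=(1+o(1))\sigma^2$ by (2). In this case B4 and B5 give $\Delta\le-(1/\sqrt\pi-\psi(\zeta)-o(1))\sigma$, which suffices because $\zeta<z^*$.

**C2.** The variable $S^{(i)}=\sum_{j\ne i}(x_j-y_j)$ is symmetric and independent of $(x_i,y_i)$. When $x_i=1$ and $y_i=0$,

$$g(x,y)\le1-2\cdot\mathbb 1(S^{(i)}\ge0)+2\cdot\mathbb 1(\{x,y\}\text{ is misleading}).$$

Substitute this into the formula for $b_i$ in B1. The first two terms together contribute at most $0$, and the last contributes at most $2(\beta v_i+\eta)$.

**C3.** Let $b^0$ be the drift under $g_0=-\operatorname{sgn}S$. By B1 and symmetry, $b_i^0=-v_i\,\mathbb P(S^{(i)}\in\{0,1\})$.

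Write $u=1-\cos s$. The characteristic function of $S$ at $s$ is $\prod_j(1-2v_ju)\in[0,e^{-2Vu}]$. That of $S^{(i)}$ differs from it by at most $ue^{-2(V-1/4)u}$. Fourier inversion on $[-\pi,\pi]$ gives, for every integer $k$,

$$\mathbb P(S=k)=O(V^{-1/2}),\qquad\big|\mathbb P(S^{(i)}=k)-\mathbb P(S=k)\big|=O(V^{-3/2}).$$

With $\kappa=\mathbb P(S\in\{0,1\})=O(n^{-1/2})$, we obtain $\|b^0+\kappa v\|=O(1/n)$.

The variables $x_i-y_i$ are independent, symmetric and bounded by $1$. Hence $\mathbb E\langle\theta,x-y\rangle^4\le3$ for every unit vector $\theta$. By B1 and Hölder's inequality,

$$\langle\theta,b-b^0\rangle\le\mathbb E\big[|\langle\theta,x-y\rangle|;g\ne g_0\big]\le3^{1/4}\big(\beta+\eta+\mathbb P(S=0)\big)^{3/4}.$$

So $\|b-b^0\|\le2\beta^{3/4}+O(n^{-3/8})$, as required. □

### A.4 Proofs of Claims 2.5–2.8

**Proof of Claim 2.5.** Applying B2 to each match in turn gives, for $t\le t^*$,

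$$\mathbb Ee^{\langle\theta,M_t\rangle}\le\exp(3\sqrt n\,\|\theta\|^2/\mu).\tag{7}$$

For a unit vector $u$, Chernoff's method gives $\mathbb P(|\langle u,M_t\rangle|>\nu)\le2e^{-\nu^2\mu/(12\sqrt n)}=2n^{-3K}$. The first two conditions in (3) involve $n+1$ unit vectors.

For the third, average (7) over $\theta$ with independent centred normal coordinates of variance $\mu/(12\sqrt n)$. This gives $\mathbb E\exp(\mu\|M_t\|^2/(24\sqrt n))\le2^{n/2}$, so the condition fails with probability at most $2^{n/2}e^{-2n}\le e^{-n}$. The total failure probability is at most $3\sqrt n\,(2(n+1)n^{-3K}+e^{-n})=o(n^{-K})$. □

**Proof of Claim 2.6.** Suppose all four statements hold at all times before $t$.

For $s<\min\{t,t_a\}$, we have $an<D_s\le n/2+\sqrt n$ and $\Phi_s=O(n/\ln n)$. Thus $V_s\ge an/2$ by (2). For $t_a\le s<t$, we have $D_s\le an+\sqrt n$, so $p_s$ is not near. By C1, each near generation before $t$ lowers $\tilde D$ by at least $c_1\sqrt n$, and the total of all increases of $\tilde D$ is at most $2n\eta t^*=o(1)$. Since $|D_s-\tilde D_s|\le\sqrt n/10$ for $s\le t$, statement 1 follows.

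For the same reason, any interval of length $\sqrt n$ contains $D_s$ for at most $1+2/c_1$ near generations $s<t$. There are therefore $O(n^{1/6})$ near generations. Summing the Gaussian decay of $\beta^{3/4}$ over consecutive such intervals bounds their contribution by a constant depending only on $\alpha,z$. The other generations contribute at most $t^*\eta^{3/4}=o(1)$. This proves statement 2.

Suppose $t<t_a$. Let $\Pi$ be the orthogonal projection onto vectors with coordinate sum zero, so that $\Phi=\|\Pi p\|^2$. We have $\|\Pi u\|^2=\frac1{2n}\sum_{i,j}(u_i-u_j)^2$ and $|v_i-v_j|\le|p_i-p_j|$, so $\|\Pi v\|\le\|\Pi p\|$. Project the identity $p_t=p_0+M_t+\sum_{s<t}b(p_s)$ and use (3), C3 and statement 2:

$$\sqrt{\Phi_t}\le7n^{3/4}\mu^{-1/2}+2Q+O(n^{1/8})+O(n^{-1/2})\sum_{s<t}\sqrt{\Phi_s}.$$

The same inequality holds at earlier times. Its implied constants depend only on $a$, and $2Q\le n^{1/8}$ for large $n$. As $t\le3\sqrt n$, the discrete Grönwall inequality gives statement 3, with $\Lambda$ depending only on $a$.

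If $t\ge t_a$, then $D_t\le an+\sqrt n\le\alpha n/2$, and Lemma 2.3 gives statement 4. Otherwise, statement 3 and the choice of $L$ give

$$\ln\frac m{m_n(\zeta)}+\frac{4\Phi_t}\alpha\le\Big((z-\zeta)\sigma-(z+2)\frac{n^{3/2}}\mu\Big)\ln\frac{1-\alpha}\alpha+O(n^{1/4}).$$

If $\mu\ge n$, then $\zeta>z$. If $\mu<n$, then $\zeta=-1$ and $n^{3/2}/\mu\ge\sigma$. In both cases the right side is $-\Omega(\sqrt n)$, and Lemma 2.3 again gives statement 4. □

**Proof of Claim 2.7.** Fix $i$ and write $u_t=1-p_{t,i}$. Suppose $r\le t<\tau$ and $\sum_{r\le s<t}\beta_s\le1/8$. Choose $r'\in[r,t]$ maximising $u_{r'}$. Summing C2 from $r'$ to $t-1$, and using $v_{s,i}\le u_s\le u_{r'}$ and (3), gives

$$u_t\ge\tfrac34u_{r'}-2\nu-2\eta t^*\ge\tfrac34u_r-2\nu-o(1).\tag{8}$$

If $\mu<n$, every $\beta_s$ is zero, so taking $r=0$ gives $u_t\ge1/6$.

If $\mu\ge n$, then $\nu=o(1)$, and $b_i\le v_i$ gives $u_{s+1}\ge u_s^2-o(1)$ for any single step before $\tau$. By Claim 2.6, we can greedily split the steps before $t$ into at most $16Q+2$ consecutive blocks, each of which is a single step or has $\beta$-sum at most $1/8$. By (8) and the single-step bound, a block starting at value $u$ ends at a value at least $\frac34u^2-o(1)$. Starting from $u_0=1/2$, this leaves a positive lower bound depending only on $Q$. □

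**Proof of Claim 2.8.** If $s<t$ and $p_s$ is not near, then C1, B4, (2) and Claim 2.6 give

$$\Delta_s=-(1+o(1))\sqrt{D_s(1-D_s/n)/\pi}.$$

The derivative $F'(u)=(u(1-u))^{-1/2}$ is uniformly continuous on $[a/2,2/3]$, which contains all the relevant values of $D_s/n$ and $\tilde D_s/n$. Each such generation therefore lowers $F(\tilde D/n)$ by $(1+o(1))/\sqrt{\pi n}$. Each of the $O(n^{1/6})$ near generations changes it by $O(n^{-1/2})$, by B1. Sum these changes, using $F(1/2)=\pi/2$ and $F(D_t/n)=F(\tilde D_t/n)+o(1)$. □

### A.5 Proof of Lemma 3.3

The law of each winner is at most $2\,\mathrm{Bit}(p_t)$, and it equals $\mathrm{Bit}(p_t)$ in the game $g\equiv0$. Any event determined by $P_1,\dots,P_\mu$ is therefore at most $2^{\mu^2}\le2^{n/16}$ times as likely as in that neutral game.

In the neutral game, the coordinates evolve independently. In a fixed coordinate, $P_1$ consists of independent fair bits, and each later bit is copied from a uniform member of the previous population. Let $A_j$ be the number of distinct ancestors of $P_\mu$ in $P_{\mu+1-j}$. By inclusion–exclusion and $A_j\le\mu$,

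$$\mathbb E[A_{j+1}\mid A_j]=\mu\big(1-(1-1/\mu)^{A_j}\big)\le A_j-\frac{A_j(A_j-1)}{3\mu}.$$

So $a_j=\mathbb EA_j-1$ satisfies $a_1<\mu$ and $a_{j+1}\le a_j-a_j^2/(3\mu)$. Taking reciprocals of the nonzero terms gives $a_j\le3\mu/j$, and hence $\mathbb EA_\mu\le4$. By Jensen's inequality, $\mathbb P(p_{\mu,i}=1)=\mathbb E2^{-A_\mu}\ge1/16$.

A frequency equal to $1$ never changes. Thus $0^n$ can appear only if it lies in one of $P_1,\dots,P_\mu$, or if no coordinate of $p_\mu$ equals $1$. In the neutral game each individual is uniformly distributed. In the original game, the probability of this event is therefore at most

$$2^{n/16}\big(\mu^22^{-n}+e^{-n/16}\big)=e^{-\Omega(n)}.\qquad\square$$

### A.6 Proof of D1–D3

The case $r=0$ is trivial. Otherwise $|y|=|x|+r-2H$, where $H$ is the number of ones flipped. For $u\le\min\{|x|,(\frac12-\varepsilon)n\}$,

$$\mathbb E|y|=(1-2r/n)|x|+r\ge u+2\varepsilon r.$$

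Hoeffding's bound then gives $\mathbb P(|y|\le u+2\varepsilon r-s)\le e^{-s^2/(2r)}$ for $s\ge0$.

For D1, take $s=2\varepsilon r+\ell$, so that $s^2/(2r)\ge4\varepsilon\ell=\varepsilon^2d/2$. For D2, take $u=\alpha n$ and $s=\varepsilon r\ge4\ell$, so that $s^2/(2r)\ge\varepsilon^2d/4$.

For D3, put $k=|x|$ and $s=(r-i)/2$. If the probability of weight $k-i$ is nonzero, its ratio to the probability of weight $k+i$ is

$$\frac{\binom k{s+i}\binom{n-k}s}{\binom ks\binom{n-k}{s+i}}=\prod_{j=0}^{i-1}\frac{k-s-j}{n-k-s-j}\le\Big(\frac{1-2\varepsilon}{1+2\varepsilon}\Big)^i\le e^{-4\varepsilon i}.\qquad\square$$
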